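# Quasi-Optimality of the Saddle Point Method for Continuous Nondegenerate Harmonic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study piecewise linear approximations of harmonic maps with Dirichlet data, where the constraint is enforced at the nodes by a Lagrange multiplier. The domain is a Lipschitz polyhedron of any dimension $d\ge2$, and the target is any smooth closed submanifold of a Euclidean space. The harmonic map must be nondegenerate and continuous up to the boundary, but it may be unstable. On every shape regular mesh which resolves the map, there is a discrete solution whose energy error is bounded by the best approximation error and the interpolation error of the boundary data. If the target is neither analytic nor of finite type, an arbitrarily high power of the elementwise oscillation of the map is added to the bound.

A maximum norm ball of mesh independent radius contains at most one discrete solution. For maps in $W^{1,p}$, $p>d$, it contains exactly one on all fine shape regular meshes in the plane, and on fine quasi-uniform or algebraically graded meshes in higher dimensions.

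**Key words:** harmonic maps, nodal constraints, saddle point problems, quasi-optimality, graded meshes.

## 1 Introduction

A stable Galerkin method for a linear saddle point problem is quasi-optimal: its error is comparable to the best approximation error. This requires no smoothness of the solution, which is what makes locally refined meshes useful. Our aim is a result of this type for a problem with a nonlinear constraint.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedron, and let $\mathcal M\subset\mathbb R^m$ be a smooth compact submanifold without boundary. Harmonic maps are the critical points of
$$E(v)=\frac12\int_\Omega|\nabla v|^2dx,\qquad v\in H^1(\Omega;\mathcal M),\quad v|_{\partial\Omega}=g .$$
We discretize with linear finite elements and impose the constraint at the nodes, cf. [2, 11].

Hu, Tai and Winther [11, Theorem 5.3] proved the estimate
$$\|u-u_h\|_1+\|\lambda-\lambda_h\|_{-1}\le Ch \tag{1.1}$$
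for the map and its multiplier. They assume that $d=2$, that $\mathcal M$ is a uniformly convex plane curve, that $u\in H^2\cap W^{1,\infty}$, and that the mesh is quasi-uniform. Uniqueness holds in a ball of radius $c|\log h|^{-2}$.

The strongest extension known to us is due to Bartels, Palus and Wang [3]. Under the same regularity and mesh assumptions, and for a coercive second variation, they prove (1.1) for spheres when $d\le3$, and they also allow mixed boundary conditions. For $d=3$ their uniqueness radius is $ch^{1/2}$. They explain that in this dimension the argument extends to ellipsoids, but not to general hypersurfaces. Both papers combine the inverse function theorem with global inverse inequalities.

For geodesic and projection-based elements, which are different discretizations, there are nonlinear Céa lemmas and higher order $H^1$ and $L^2$ estimates [7, 8, 9, 14]. These concern sufficiently regular local minimizers satisfying an ellipticity condition.

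We assume only that $u\in H^1\cap C(\overline\Omega)$ and that $u$ has no nontrivial Jacobi field vanishing on $\partial\Omega$. Our main result, Theorem 5.1, gives on every shape regular mesh which resolves $u$ a discrete solution with
$$\|u-u_h\|_1+\|\Lambda-\Lambda_h\|_{-1}\le C\Big(\inf_{v\in V_h}|u-v|_1+\|\mathfrak h^{-1/2}(g-\pi_hg)\|_{0,\partial\Omega}+\omega^j\Big). \tag{1.2}$$
Here $\Lambda=\Delta u$ is the multiplier regarded as a normal vector field, $\mathfrak h$ is the local mesh size, $\omega$ is the largest oscillation of $u$ on an element, and $j$ is any fixed positive integer. The last term is absent for analytic targets and for those of [11]. There is no restriction on the dimension, the codimension or the Morse index.

The theorem also shows that a fixed maximum norm ball contains at most one discrete solution, and that for such a solution the multiplier $\lambda_h$ obeys the same bound. Theorem 6.1 shows that the ball does contain a solution if $u\in W^{1,p}$, $p>d$, under a grading condition on the mesh when $d\ge3$. In particular, (1.1) holds for the general targets in three dimensions left open in [3], with Dirichlet conditions. We do not treat discontinuous maps, and our constants are not explicit.

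Existence is proved by a linking argument, in the manner of the saddle point theorem [15], localized at the scale of the approximation error. An upper bound for the energy replaces the pointwise control that inverse inequalities would provide. The compactness arguments are in the tradition of Schatz [18]. Unstable nondegenerate solutions were treated for the discrete Plateau problem in [5].

Section 2 fixes the notation, and Section 3 treats the continuous linearized problem. The consistency and the linearization of the scheme are studied in Section 4. The main theorem is proved in Section 5, and uniform convergence and an $L^2$ estimate in Section 6.

## 2 Notation and preliminaries

We write $\|\cdot\|_k$ and $|\cdot|_k$ for the norm and seminorm of $H^k(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing. Scalar and vector valued spaces have the same symbols. The $L^2$ norm of $|w||\nabla v|$ is written $\|w\nabla v\|_0$. Constants $c,C>0$ may depend on $\Omega$, $\mathcal M$, $u$, the shape regularity constant, and fixed parameters and auxiliary functions. They do not otherwise depend on the mesh.

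Fix $\Pi\in C_c^\infty(\mathbb R^m;\mathbb R^m)$ which equals the nearest point projection near $\mathcal M$, and put
$$P=D\Pi,\qquad N=I-P,\qquad A=D^2\Pi .$$
On $\mathcal M$, the matrices $P$ and $N$ are the tangential and normal projections, and $A$ restricted to tangent vectors is the second fundamental form. By Taylor's formula, for all $y,y'\in\mathcal M$,
$$N(y)(y'-y)=B(y,y')(y'-y,y'-y),\qquad B(y,y')=\int_0^1(1-s)A(y+s(y'-y))\,ds. \tag{2.1}$$
The form $B$ is smooth on $\mathbb R^m\times\mathbb R^m$, and $B(y,y)=\frac12A(y)$.

Write $A(v)(\nabla v,\nabla w)=\sum_iA(v)(\partial_iv,\partial_iw)$. For $v\in H^1(\Omega;\mathcal M)$ and $\psi\in C_c^\infty(\Omega)$, the product rule gives
$$\langle\nabla v,\nabla(P(v)\psi)\rangle=\langle\nabla v,\nabla\psi\rangle+\langle A(v)(\nabla v,\nabla v),\psi\rangle. \tag{2.2}$$
A map $u$ is harmonic if (2.2) vanishes for $v=u$ and all $\psi$, that is,
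$$\langle\nabla u,\nabla\psi\rangle+\langle\Lambda,\psi\rangle=0,\qquad \Lambda=A(u)(\nabla u,\nabla u). \tag{2.3}$$
The field $\Lambda$ is normal to $\mathcal M$ at $u$. If $\mathcal M=F^{-1}(0)$ for a smooth map $F$ whose derivative is surjective on $\mathcal M$, we call $F$ a defining function. Then $\Lambda=DF(u)^t\lambda$ determines the multiplier $\lambda$ of (1.1).

The second variation and the space of tangent fields are
$$a(\xi,\zeta)=\langle\nabla\xi,\nabla\zeta\rangle-\langle\Lambda,A(u)(\xi,\zeta)\rangle,\qquad Z=\{\xi\in H_0^1(\Omega):N(u)\xi=0\}.$$
Lemma 3.1 shows that $a$ is well defined. **Throughout the paper we assume:**

1. $u\in H^1(\Omega;\mathcal M)\cap C(\overline\Omega)$ is harmonic, and $g=u|_{\partial\Omega}$.
2. $u$ is nondegenerate: if $\xi\in Z$ and $a(\xi,\zeta)=0$ for all $\zeta\in Z$, then $\xi=0$.

Let $\mathcal T_h$ be a conforming, shape regular simplicial mesh. We set $\mathfrak h|_T=h_T=\operatorname{diam}T$ and $h=\max h_T$, and $S_T$ is the union of the elements meeting $T$. The space $V_h$ of continuous piecewise linear functions has nodal basis $\{\varphi_z\}$ and interpolation operator $\pi_h$. We put $V_{h,0}=V_h\cap H_0^1$ and $w_z=w(z)$.

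For $w\in V_h$, let $\overline w$ be the piecewise constant function $\overline w|_T=\max_T|w|$. The $L^r(T)$ norms of $w$ and $\overline w$ are comparable, and $h_T|\nabla w|$ is comparable to the largest difference of nodal values on $T$. We use both facts without comment. For example, if $H$ is a bounded Lipschitz matrix function, then
$$|\nabla\pi_h(H(v)w)|\le C(|\nabla w|+\overline w|\nabla v|),\qquad v,w\in V_h. \tag{2.4}$$

We also use the Scott–Zhang projection $Q$ onto $V_h$ [19]. The value $(Qv)_z$ is an average of $v$, with a bounded weight, over a face containing $z$. This face lies in $\partial\Omega$ if $z$ does. Hence $Q$ preserves zero boundary values, and
$$h_T^{-1}\|v-Qv\|_{L^r(T)}+\|\nabla Qv\|_{L^r(T)}\le C\|\nabla v\|_{L^r(S_T)}. \tag{2.5}$$

## 3 The linearized problem

The following inequality of Caccioppoli type replaces the assumption $\nabla u\in L^\infty$.

**Lemma 3.1** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that*
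$$\|w\nabla u\|_0\le\varepsilon|w|_1+C_\varepsilon\|w\|_0,\qquad w\in H_0^1(\Omega).$$

*Proof.* By density and Fatou's lemma we may take a scalar $w\in C_c^\infty(\Omega)$. Choose $u_\varepsilon\in C^\infty(\overline\Omega)$ with $|u-u_\varepsilon|\le\varepsilon$. Equation (2.3) extends to bounded $\psi\in H_0^1$, and the choice $\psi=w^2(u-u_\varepsilon)$ gives
$$\|w\nabla u\|_0^2\le\big(\|w\nabla u_\varepsilon\|_0+2\varepsilon|w|_1\big)\|w\nabla u\|_0+C\varepsilon\|w\nabla u\|_0^2 .$$
Absorb the last term and rename $\varepsilon$. ∎

It follows that $w\mapsto w\otimes\nabla u$ is compact from $H_0^1$ to $L^2$. Moreover, $\Lambda\in H^{-1}$, equation (2.3) holds for all $\psi\in H_0^1$, and multiplication by a smooth function of $u$ is bounded on $H_0^1$. In particular, the fields $P(u)\psi$ with $\psi\in C_c^\infty(\Omega)$ are dense in $Z$.

The form $a$ is symmetric and bounded, and satisfies a Gårding inequality on $Z$. Its spectrum relative to the $L^2$ product is therefore discrete, with a finite number $n\ge0$ of negative eigenvalues. Let $\zeta_1,\dots,\zeta_n$ be corresponding $L^2$-orthonormal eigenfunctions. Since zero is not an eigenvalue,
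$$a(\xi,\xi)>0\quad\text{if } 0\ne\xi\in Z\text{ and }\langle\xi,\zeta_i\rangle=0\text{ for all }i. \tag{3.1}$$

**Lemma 3.2** *For $\xi\in Z$ and $\psi\in C_c^\infty(\Omega)$,*
$$a(\xi,P(u)\psi)=\langle\nabla\xi,\nabla\psi\rangle+\big\langle2A(u)(\nabla u,\nabla\xi)+DA(u)[\xi](\nabla u,\nabla u),\psi\big\rangle .$$

*Proof.* Both sides are continuous in $\xi$, so by truncating its length we may assume that $\xi$ is bounded. Insert $v=\Pi(u+t\xi)$ in (2.2) and differentiate at $t=0$. The right side of (2.2) yields the right side above. By (2.3), the left side yields
$$\langle\nabla\xi,\nabla(P(u)\psi)\rangle-\langle\Lambda,A(u)(\xi,\psi)\rangle .$$
Differentiating $P^2=P$ along $\mathcal M$ gives $N\,DP[\xi]\,N=0$. Hence $\Lambda\cdot A(u)(\xi,N(u)\psi)=0$, and the last expression equals $a(\xi,P(u)\psi)$. ∎

## 4 The discretization and its linearization

The discrete admissible set is the compact manifold
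$$\mathcal M_h=\{v\in V_h:\ v_z\in\mathcal M\text{ for all nodes }z,\ \ v=\pi_hg\text{ on }\partial\Omega\}.$$
A *discrete harmonic map* is a critical point $u_h$ of $E$ on $\mathcal M_h$. Let $\langle v,w\rangle_h=\int_\Omega\pi_h(v\cdot w)\,dx$, and define $\Lambda_h\in V_{h,0}$ by
$$\langle\nabla u_h,\nabla w\rangle+\langle\Lambda_h,w\rangle_h=0,\qquad w\in V_{h,0}.$$
If $F$ is a defining function, the discrete harmonic maps are the first components of the solutions $(u_h,\lambda_h)\in V_h\times V_{h,0}$, with $u_h=\pi_hg$ on $\partial\Omega$, of the saddle point system
$$\langle\nabla u_h,\nabla w\rangle+\langle\pi_h[DF(u_h)w],\lambda_h\rangle_h=0,\qquad\langle\pi_hF(u_h),\mu\rangle_h=0,\qquad w,\mu\in V_{h,0}. \tag{4.1}$$
On quasi-uniform meshes we also allow $\langle\cdot,\cdot\rangle_h$ to be the $L^2$ product, as in [11, (4.6)]. This changes only the multipliers.

In both cases, the operator $J$ into $V_{h,0}$ defined by $\langle J\psi,\mu\rangle_h=\langle\psi,\mu\rangle$ for $\mu\in V_{h,0}$ satisfies
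$$|J\psi|_1+\|\mathfrak h^{-1}(\psi-J\psi)\|_0\le C|\psi|_1,\qquad\psi\in H_0^1. \tag{4.2}$$
In the first case $J$ is the Clément type operator $(J\psi)_z=\langle\psi,\varphi_z\rangle/\langle1,\varphi_z\rangle$, cf. [4]. In the second it is the $L^2$ projection, and $C$ depends on the quasi-uniformity constant.

For $v\in\mathcal M_h$ and $w\in V_{h,0}$, define
$$R(v)[w]=\langle\nabla v,\nabla\pi_h(P(v)w)\rangle,\qquad L(v)[w]=-\langle\nabla v,\nabla\pi_h(N(v)w)\rangle,$$
so that
$$R(v)[w]=\langle\nabla v,\nabla w\rangle+L(v)[w]. \tag{4.3}$$
The map $v$ is discrete harmonic exactly when $R(v)=0$. We denote by $\|\cdot\|_*$ the norm dual to $|\cdot|_1$ on $V_{h,0}$.

Put $k^T_{yz}=-\int_T\nabla\varphi_y\cdot\nabla\varphi_z\,dx$. For scalar affine functions $f,f'$, summation over ordered pairs of vertices gives
$$\sum_{y,z\in T}k^T_{yz}(f_y-f_z)(f'_y-f'_z)=2\int_T\nabla f\cdot\nabla f'\,dx. \tag{4.4}$$
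Since $\sum_yk^T_{yz}=0$, identity (2.1) implies
$$L(v)[w]=\sum_T\sum_{y,z\in T}k^T_{yz}\,w_z\cdot B(v_z,v_y)(v_y-v_z,v_y-v_z). \tag{4.5}$$
We have $|k^T_{yz}|\le Ch_T^{d-2}$, and the signs of these coefficients will play no role. For $v,v'\in\mathcal M_h$ we obtain
$$|L(v)[w]|\le C\int|\nabla v|^2\,\overline w, \tag{4.6}$$
$$|(L(v)-L(v'))[w]|\le C\int\Big((|\nabla v|+|\nabla v'|)|\nabla(v-v')|+|\nabla v'|^2\,\overline{v-v'}\Big)\overline w. \tag{4.7}$$

We say that $\mathcal M$ has *finite type* if, for every $y\in\mathcal M$ and every unit vector $\theta$, the function $\operatorname{dist}(y+t\theta,\mathcal M)$ does not vanish to infinite order at $t=0$. Hypersurfaces with definite second fundamental form, such as the targets in [11], have finite type.

Fix an integer $j\ge1$ and set
$$\omega=\max_T\operatorname{osc}_Tu,\qquad\eta=\inf_{v\in V_h}|u-v|_1+\|\mathfrak h^{-1/2}(g-\pi_hg)\|_{0,\partial\Omega}+\omega^j. \tag{4.8}$$
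**If $\mathcal M$ is real analytic or of finite type, the term $\omega^j$ is omitted.** By continuity, $\omega\to0$ as $h\to0$. From now on $h+\eta$ is assumed to be sufficiently small.

**Lemma 4.1** *There is a map $\tilde u\in\mathcal M_h$ such that, for all elements $T$ with vertex $z$, all $w\in V_{h,0}$ and all $\psi\in H_0^1$,*
$$\|u-\tilde u\|_1\le C\eta,\qquad\|u-\tilde u_z\|_{L^\infty(T)}\le C\operatorname{osc}_{S_T}u\le C\omega, \tag{4.9}$$
$$\|w\nabla\tilde u\|_0\le C(\|w\nabla u\|_0+\omega|w|_1)\le C|w|_1, \tag{4.10}$$
$$|\langle\nabla u,\nabla\psi\rangle|\le C\eta\,(|\psi|_1+\|\mathfrak h^{-1}\psi\|_0). \tag{4.11}$$
*For each smooth matrix function $H$,*
$$|\langle\nabla\tilde u,\nabla\pi_h(H(\tilde u)w)\rangle-\langle\nabla u,\nabla(H(u)w)\rangle|\le C\eta|w|_1. \tag{4.12}$$
*In particular, $\|R(\tilde u)\|_*\le C\eta$.*

*Proof.* Let $q=Qu$. Since $Q$ is a projection, (2.5) gives
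$$|u-q|_1+\|\mathfrak h^{-1}(u-q)\|_0\le C\eta .$$
Also $|u-q_z|\le C\operatorname{osc}_{S_T}u$ on $T$, so $\mathfrak h|\nabla q|\le C\omega$.

*Step 1.* Let $G=\mathrm{id}-\Pi$, and let $f_T$ be the pullback of $G(q)|_T$ to the reference simplex. We claim that
$$\sum_Th_T^{d-2}\|f_T\|_{C^2}^2\le C\eta^2. \tag{4.13}$$
Since $G(u)=0$, we have $|G(q)|\le C|u-q|$. Thus (4.13) holds with the $L^2$ norm in place of the $C^2$ norm. Taylor's formula and the equivalence of norms on polynomials give, for $\ell\ge2$,
$$\|f_T\|_{C^\ell}\le C(\|f_T\|_{L^2}+\|D^\ell f_T\|_{L^\infty}). \tag{4.14}$$
For $\ell=j+1$ the last term is at most $C\omega^jh_T|\nabla q|$. This proves (4.13) for general targets.

If $\mathcal M$ is analytic or of finite type, each $y_0\in\mathcal M$ has a neighborhood on which, for some $\ell\ge2$,
$$|D^\ell G(y)\theta^\ell|\le C\sum_{i=0}^{\ell-1}|D^iG(y)\theta^i|,\qquad|\theta|=1. \tag{4.15}$$
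For finite type, compactness of the unit sphere shows that the sum is bounded below near $y_0$ when $\ell$ is large.

In the analytic case we use a Noetherian argument familiar from Bernstein inequalities, cf. [6]. Consider the ring of germs of analytic functions of $(y,\theta)$ at $(y_0,0)$. The ideals generated by the components of $D^iG(y)\theta^i$, $i<\ell$, increase with $\ell$ and therefore stabilize. This gives (4.15) for $\theta$ on a small sphere, and homogeneity gives it for $|\theta|=1$.

Finitely many such neighborhoods cover $\mathcal M$, and for small $h$ each $q(T)$ lies in one of them. Since $q$ is affine on $T$, (4.15) and polarization yield
$$\|D^\ell f_T\|_{L^\infty}\le C\omega\|f_T\|_{C^{\ell-1}} .$$
The last term of (4.14) can now be absorbed, and (4.13) follows without the term $\omega^j$.

*Step 2.* Put $\tilde u_z=\Pi(q_z)$ at interior nodes and $\tilde u_z=g(z)$ at boundary nodes. At an interior vertex of $T$ we have $|\tilde u_z-q_z|\le\|f_T\|_{L^\infty}$. At a boundary node, $q_z-\tilde u_z=(Q(u-\pi_hu))_z$ is a weighted average of $g-\pi_hg$ over a boundary face. Hence
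$$\|q-\tilde u\|_1^2\le C\sum_T\sum_{z\in T}h_T^{d-2}|q_z-\tilde u_z|^2\le C\eta^2 .$$
This proves the first part of (4.9). The second part follows since $\Pi$ is Lipschitz and $\Pi(u)=u$.

*Step 3.* Let $D_T=h_T^{-1}\sum_{z\in T}\|u-\tilde u_z\|_{0,T}$. We always have $D_T\le C\omega h_T^{d/2-1}$. If $T$ has no boundary vertex, (2.5) also gives $D_T\le C|u|_{1,S_T}$.

If $|w|>\frac12\overline w|_T$ throughout $S_T$, then $T$ has no boundary vertex, and $D_T\,\overline w|_T\le C\|w\nabla u\|_{0,S_T}$. Otherwise
$$\overline w|_T\le2\operatorname{osc}_{S_T}w\le Ch_T^{1-d/2}|w|_{1,S_T}.$$
Combining the two cases, we find
$$\sum_T(D_T\,\overline w|_T)^2\le C(\|w\nabla u\|_0^2+\omega^2|w|_1^2). \tag{4.16}$$
Since $|\tilde u|_{1,T}\le CD_T$, this and Lemma 3.1 prove (4.10).

*Step 4.* On each element put $\Lambda_q=A(q)(\nabla q,\nabla q)=-\Delta(G(q))$. By (4.13), $\|\mathfrak h\Lambda_q\|_0\le C\eta$. Since $|\nabla q|\le C\mathfrak h^{-1}$,
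$$|\Lambda-\Lambda_q|\le C(|\nabla u|+\mathfrak h^{-1})|\nabla(u-q)|+C\mathfrak h^{-2}|u-q| .$$
Now (4.11) follows from (2.3) and Lemma 3.1.

Finally, let $W=\pi_h(H(\tilde u)w)$ and
$$\psi=W-H(u)w=\sum_z\varphi_z\,(H(\tilde u_z)-H(u))w_z .$$
By (2.4), (4.10), (4.16) and Lemma 3.1, we have $|W|_1+|\psi|_1+\|\mathfrak h^{-1}\psi\|_0\le C|w|_1$. The difference in (4.12) equals $\langle\nabla(\tilde u-u),\nabla W\rangle+\langle\nabla u,\nabla\psi\rangle$, which is bounded by (4.9) and (4.11). The choice $H=P$ gives the bound for $R(\tilde u)$. ∎

Several proofs below use sequences of meshes with $h+\eta\to0$. We suppress the sequence index. A sequence $v'\in\mathcal M_h$ is called *controlled* if $v'\to u$ in $H^1$ and
$$\|w\nabla v'\|_0\le C\|w\nabla u\|_0+o(1)|w|_1\qquad\text{uniformly for }w\in V_{h,0}.$$
By Lemma 4.1, $\tilde u$ is controlled. In the next lemma it is essential that $v$ need not converge uniformly.

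**Lemma 4.2** *Let $h+\eta\to0$, let $v\in\mathcal M_h$ converge to $u$ in $H^1$, and let $v'$ be controlled. Suppose that $t=|v-v'|_1>0$ and that $\xi_h=(v-v')/t\rightharpoonup\xi$ in $H_0^1$. Then $\xi\in Z$ and*
$$t^{-1}(R(v)-R(v'))[\pi_h\psi]\to a(\xi,P(u)\psi),\qquad\psi\in C_c^\infty(\Omega). \tag{4.17}$$
*If $v'=\tilde u$, then also*
$$t^{-2}\big(E(v)-E(\tilde u)-R(\tilde u)[v-\tilde u]\big)\to\tfrac12\big(1-|\xi|_1^2+a(\xi,\xi)\big). \tag{4.18}$$

*Proof.* For $x\in T$ put
$$\kappa(x)=h+\max_{z\in T}\big(|v_z-u(x)|+|v'_z-u(x)|\big).$$
This function is uniformly bounded. It tends to zero in $L^2$, because $\kappa\le h+C\omega+\overline{v-\tilde u}+\overline{v'-\tilde u}$. Since $\nabla v$ and $\nabla v'$ converge in $L^2$,
$$\|\kappa\nabla v\|_0+\|\kappa\nabla v'\|_0\to0. \tag{4.19}$$
By (2.1), $|N(u)\xi_h|\le C\kappa\overline{\xi_h}$, which tends to zero in $L^1$. Hence $\xi\in Z$.

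For vertices $y,z$ of $T$, write $[v]=v_y-v_z$. The difference quotient of the terms in (4.5) involves
$$B(v_z,v_y)([\xi_h],[v]+[v'])+t^{-1}\big(B(v_z,v_y)-B(v'_z,v'_y)\big)([v'],[v']).$$
On $T$ we have $\psi_z=\psi+O(\kappa)$ and $B(v_z,v_y)=\frac12A(u)+O(\kappa)$. Moreover,
$$t^{-1}\big(B(v_z,v_y)-B(v'_z,v'_y)\big)=\tfrac12DA(u)[\xi_h]+O(\kappa\overline{\xi_h}+h_T|\nabla\xi_h|).$$
Using (4.4) and $h_T|\nabla v'|\le C\kappa$, we obtain
$$t^{-1}(L(v)-L(v'))[\pi_h\psi]=\big\langle A(u)(\nabla\xi_h,\nabla v+\nabla v')+DA(u)[\xi_h](\nabla v',\nabla v'),\psi\big\rangle+\rho,$$
where
$$|\rho|\le C\big(\|\kappa\nabla v\|_0+\|\kappa\nabla v'\|_0\big)\big(|\xi_h|_1+\|\xi_h\nabla v'\|_0\big)\to0 .$$
The products $\xi_h\otimes\nabla v'$ are bounded in $L^2$ and converge in $L^1$ to $\xi\otimes\nabla u$, so they converge weakly in $L^2$. We may therefore pass to the limit. With (4.3) and Lemma 3.2 this gives (4.17).

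Now let $v'=\tilde u$. By (4.3), the left side of (4.18) is $\frac12-t^{-2}L(\tilde u)[v-\tilde u]$. The functional $L(\tilde u)$ depends only on the normal components at the nodes. Hence (2.1) gives
$$t^{-2}L(\tilde u)[v-\tilde u]=L(\tilde u)\big[\pi_h\big(B(\tilde u,v)(\xi_h,\xi_h)\big)\big].$$
Take $\psi\in C_c^\infty(\Omega)$ with $|\xi-\psi|_1\le1$, and replace $\xi_h$ by $\pi_h\psi$. By (4.6), (4.10) and the compactness of $w\mapsto w\otimes\nabla u$, the upper limit of the resulting error is at most $C\|(\xi-\psi)\nabla u\|_0$. Next replace $B(\tilde u,v)$ by $\frac12A(u)$. By (4.6) and (4.19), this error tends to zero.

It remains to note that
$$L(\tilde u)[\pi_h\Psi]\to\langle\Lambda,\Psi\rangle,\qquad\Psi\in C_c(\Omega).$$
For smooth $\Psi$ this follows from (4.3), Lemma 4.1 and (2.3). By (4.6) it extends to continuous $\Psi$. Take $\Psi=\frac12A(u)(\psi,\psi)$ and then let $\psi\to\xi$ in $H_0^1$. The limit is $\frac12\langle\Lambda,A(u)(\xi,\xi)\rangle$, which proves (4.18). ∎

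## 5 The discrete nonlinear problem

We can now state the main result.

**Theorem 5.1** *Let $u\in H^1(\Omega;\mathcal M)\cap C(\overline\Omega)$ be a nondegenerate harmonic map, and let $\eta$ be given by (4.8). There are constants $\delta,C>0$ such that the following holds on every shape regular mesh with $h+\eta\le\delta$.*

*(a) There is a discrete harmonic map $u_h$ with*
$$\|u-u_h\|_1+\|\Lambda-\Lambda_h\|_{-1}\le C\eta. \tag{5.1}$$

*(b) There is at most one discrete harmonic map with $\|u-u_h\|_{L^\infty}\le\delta$. Such a map satisfies (5.1). If $\mathcal M$ has a defining function, its multiplier in (4.1) satisfies $\|\lambda-\lambda_h\|_{-1}\le C\eta$.*

The proof requires three auxiliary results. For later use we include a penalty term. Fix a smooth function $\beta\ge0$ on $\mathbb R^m$ which vanishes near the origin. For Theorem 5.1 one takes $\beta=0$. For $v\in\mathcal M_h$ write
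$$e=v-\tilde u,\qquad\chi(v)=(\langle e,\zeta_i\rangle)_{i=1}^n,\qquad\mathcal E(v)=E(v)-E(\tilde u)+\sum_z\beta(e_z).$$
Gradients on $\mathcal M_h$ are taken in the metric $\langle\nabla\cdot,\nabla\cdot\rangle$.

**Lemma 5.1** *There is a $\delta_0>0$ such that the following holds for $h+\eta\le\delta_0$. If $v\in\mathcal M_h$ and $|e|_1\le\delta_0$, then*
$$|e|_1\le C_1\big(\eta+|\operatorname{grad}\mathcal E(v)|_1+\mathcal E(v)_+^{1/2}\big), \tag{5.2}$$
$$\mathcal E(v)\ge-C_2\eta^2\qquad\text{if }\chi(v)=0. \tag{5.3}$$
*Furthermore, there is a continuous map $\gamma:\{s\in\mathbb R^n:|s|\le\delta_0\}\to\mathcal M_h$ with*
$$|\gamma(s)-\tilde u|_1\le C|s|,\qquad|\chi(\gamma(s))-s|\le\tfrac12|s|,\qquad\mathcal E(\gamma(s))\le C\eta|s|-c|s|^2. \tag{5.4}$$

*Proof.* Suppose that (5.2) fails for all choices of $\delta_0$ and $C_1$. Then there is a sequence with $h+\eta\to0$ and $0<t=|e|_1\to0$ such that
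$$\eta+|\operatorname{grad}\mathcal E(v)|_1+\mathcal E(v)_+^{1/2}=o(t).$$
We may assume that $\xi_h=e/t\rightharpoonup\xi$.

We first show that $R(v)[\pi_h\psi]=o(t)$ for each $\psi\in C_c^\infty(\Omega)$. Choose a smooth $\vartheta$ which vanishes near $0$ and equals $1$ outside a compact subset of the interior of $\{\beta=0\}$. The tangent vector $\pi_h(P(v)(1-\vartheta(e))\psi)$ is bounded in $H^1$, and the derivative of the penalty vanishes in its direction. Thus
$$t^{-1}R(v)[\pi_h\psi]=R(v)[w]+o(1),\qquad w=t^{-1}\pi_h(\vartheta(e)\psi).$$
We have
$$|\nabla w|\le C(|\nabla\xi_h|+\overline{\xi_h}),\qquad\overline w\le Ct^{-1}\min(1,\overline e^{\,2}).$$
So $w$ is bounded in $H_0^1$ and tends to zero in $L^1$. Hence $w\rightharpoonup0$, and $\langle\nabla v,\nabla w\rangle\to0$. By (4.6) and (4.10),
$$|L(v)[w]|\le Ct^{-1}\big(|e|_1^2+\|e\nabla\tilde u\|_0^2\big)\le Ct .$$
Therefore $R(v)[w]\to0$, as required.

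Since also $\|R(\tilde u)\|_*=o(t)$, (4.17) shows that $a(\xi,\cdot)=0$ on $Z$. By nondegeneracy, $\xi=0$. Then (4.18) gives
$$t^{-2}\mathcal E(v)\ge t^{-2}(E(v)-E(\tilde u))\to\tfrac12,$$
a contradiction. This proves (5.2).

For (5.3) it suffices, by the bound for $R(\tilde u)$, to show that
$$E(v)-E(\tilde u)-R(\tilde u)[e]\ge c|e|_1^2\qquad\text{if }\chi(v)=0 .$$
If this fails for all $c$ and $\delta_0$, then (4.18) produces a $\xi\in Z$, orthogonal to all $\zeta_i$, with $|\xi|_1\le1$ and $1-|\xi|_1^2+a(\xi,\xi)\le0$. This is impossible for $\xi=0$, and it contradicts (3.1) otherwise.

To construct $\gamma$, choose $\psi_i\in C_c^\infty(\Omega)$ so close to $\zeta_i$ in $H^1$ that $\psi_s=\sum s_i\psi_i$ satisfies
$$a(P(u)\psi_s,P(u)\psi_s)<0,\qquad\big|(\langle P(u)\psi_s,\zeta_i\rangle)_i-s\big|\le\tfrac14\qquad\text{for }|s|=1 .$$
Put $\gamma(s)=\pi_h\Pi(\tilde u+\psi_s)$. For small $|s|$ this map belongs to $\mathcal M_h$ and its penalty vanishes.

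Consider any sequence with $h+\eta+|s|\to0$ and $s/|s|\to\theta$. We can write
$$\frac{\gamma(s)-\tilde u}{|s|}=\pi_h\Phi_s(\cdot,\tilde u),\qquad\Phi_s(x,y)=\frac{\Pi(y+\psi_s(x))-\Pi(y)}{|s|},$$
where $\Phi_s(x,y)\to P(y)\psi_\theta(x)$ in $C^2$. The gradient of the interpolation error is at most
$$C\mathfrak h(1+|\nabla\tilde u|)^2\le C(h+\omega)(1+|\nabla\tilde u|).$$
Hence $(\gamma(s)-\tilde u)/|s|\to P(u)\psi_\theta$ strongly in $H^1$. By (4.18),
$$|s|^{-2}\big(\mathcal E(\gamma(s))-R(\tilde u)[\gamma(s)-\tilde u]\big)\to\tfrac12a(P(u)\psi_\theta,P(u)\psi_\theta)<0 .$$
Since the unit sphere is compact, these limits imply (5.4) for small $\delta_0$. ∎

**Lemma 5.2** *For small $h+\eta$, the functional $\mathcal E$ has a critical point $v\in\mathcal M_h$ with $|e|_1\le C\eta$ and $\mathcal E(v)\le C\eta^2$.*

*Proof.* If $\eta=0$, take $v=\tilde u$. Otherwise put $b=(C_2+1)\eta^2$ and $D=\{s\in\mathbb R^n:|s|\le K\eta\}$. By (5.4) we can fix $K$, independently of the mesh, such that $\mathcal E\le-b$ on $\gamma(\partial D)$. On $\gamma(D)$ we have $|e|_1\le C_3\eta$ and $\mathcal E\le C_3\eta^2$. If $n=0$, then $\gamma(D)=\{\tilde u\}$.

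Let $U_\tau$ be the flow on $\mathcal M_h$ of the Lipschitz vector field
$$\dot v=-(\mathcal E(v)+b)_+\operatorname{grad}\mathcal E(v).$$
It fixes all points with $\mathcal E\le-b$. Along a trajectory starting in $\gamma(D)$, the functional is nonincreasing and drops by at most $C_3\eta^2+b$.

By (5.2), there is a constant $C_4\ge C_3$ such that $|\operatorname{grad}\mathcal E|_1\ge\eta$ whenever such a trajectory lies in the shell $C_4\eta\le|e|_1\le\delta_0$. Since
$$-\frac{d}{d\tau}\mathcal E(v)=|\dot v|_1\,|\operatorname{grad}\mathcal E(v)|_1,$$
the part of the trajectory in this shell has length at most $(C_2+C_3+1)\eta$. For small $\eta$ it cannot cross the shell. Consequently $|e|_1\le C_5\eta<\delta_0$ for all time.

For each $\tau>0$, the map $s\mapsto\chi(U_\tau\gamma(s))$ differs from the identity by at most $|s|/2$ on $\partial D$. By Brouwer's degree theory it has a zero $s_\tau\in D$. This is trivial if $n=0$. From (5.3) we get $\mathcal E(U_\tau\gamma(s_\tau))\ge-C_2\eta^2$. Hence $\mathcal E+b\ge\eta^2$ along this trajectory up to time $\tau$, and
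$$\eta^2\int_0^\tau|\operatorname{grad}\mathcal E|_1^2\,d\tau'\le(C_2+C_3)\eta^2 .$$
Letting $\tau\to\infty$, we find points with arbitrarily small gradient in the compact set $\{|e|_1\le C_5\eta,\ \mathcal E\le C_3\eta^2\}$. This set therefore contains a critical point. ∎

**Lemma 5.3** *Let $v$ be a discrete harmonic map, and suppose that $\varepsilon=\|e\|_{L^\infty}$ is sufficiently small. Then*
$$|e|_1^2\le C(\eta^2+\varepsilon),\qquad\|w\nabla v\|_0\le C(\|w\nabla\tilde u\|_0+\varepsilon|w|_1),\quad w\in V_{h,0}.$$

*Proof.* By (4.3) and (4.6),
$$|e|_1^2=-R(\tilde u)[e]-(L(v)-L(\tilde u))[e]\le C\eta|e|_1+C\varepsilon(|e|_1^2+|\tilde u|_1^2),$$
which gives the first bound.

For the second we may take $w$ scalar. The function $W=\pi_h(w^2e)$ satisfies
$$\overline W\le\varepsilon\overline w^{\,2},\qquad|\nabla W-\overline w^{\,2}\nabla e|\le C\varepsilon\overline w|\nabla w| .$$
Inserting it in $\langle\nabla e,\nabla W\rangle=-\langle\nabla\tilde u,\nabla W\rangle-L(v)[W]$ gives
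$$\int\overline w^{\,2}|\nabla e|^2\le C\int\Big(\overline w^{\,2}|\nabla\tilde u||\nabla e|+\varepsilon\overline w|\nabla w|(|\nabla e|+|\nabla\tilde u|)+\varepsilon\overline w^{\,2}(|\nabla e|^2+|\nabla\tilde u|^2)\Big).$$
Young's inequality and absorption complete the proof. ∎

*Proof of Theorem 5.1.* Lemma 5.2 with $\beta=0$, together with (4.9), gives a discrete harmonic map with $\|u-u_h\|_1\le C\eta$.

Next, let $v$ be a discrete harmonic map with $\|u-v\|_{L^\infty}\le\delta$. Let $v'$ be either another such map or $\tilde u$. We claim that, for small $\delta$,
$$|v-v'|_1\le C\|R(v')\|_*. \tag{5.5}$$
This implies both the uniqueness and the $H^1$ estimate in (b).

If (5.5) fails, there is a sequence with $\delta\to0$, $t=|v-v'|_1>0$ and $\|R(v')\|_*=o(t)$. By Lemmas 4.1 and 5.3, both $v$ and $v'$ are controlled. By (4.17) and nondegeneracy, $\xi_h=(v-v')/t\rightharpoonup0$. Hence $\|\xi_h\nabla v\|_0+\|\xi_h\nabla v'\|_0\to0$. But (4.3) and (4.7) give
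$$1=|\xi_h|_1^2\le t^{-1}\|R(v')\|_*+C\big(\|\xi_h\nabla v\|_0+\|\xi_h\nabla v'\|_0+\|\xi_h\nabla v'\|_0^2\big)\to0,$$
a contradiction.

It remains to estimate the multipliers. For $\psi\in H_0^1$,
$$\langle\Lambda-\Lambda_h,\psi\rangle=\langle\nabla(u_h-u),\nabla J\psi\rangle+\langle\nabla u,\nabla(J\psi-\psi)\rangle .$$
By (4.2) and (4.11), this is at most $C\eta|\psi|_1$. Thus (5.1) holds in both (a) and (b).

Finally, let $u_h$ be as in (b), and put $e=u_h-\tilde u$. Choose a smooth, compactly supported $H$ which equals $DF^t(DF\,DF^t)^{-1}$ on $\mathcal M$. Set
$$w=J\psi,\qquad W=\pi_h(H(u_h)w),\qquad\widetilde W=\pi_h(H(\tilde u)w).$$
By (2.4), (4.10) and Lemma 5.3, $|W|_1+|\widetilde W|_1\le C|\psi|_1$. Equations (4.1) and (2.3) give
$$\langle\lambda_h,\psi\rangle=-\langle\nabla u_h,\nabla W\rangle,\qquad\langle\lambda,\psi\rangle=-\langle\nabla u,\nabla(H(u)\psi)\rangle .$$
Therefore
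$$\begin{aligned}\langle\lambda-\lambda_h,\psi\rangle={}&\langle\nabla e,\nabla W\rangle+R(\tilde u)[W-\widetilde W]-L(\tilde u)[W-\widetilde W]\\&+\big(\langle\nabla\tilde u,\nabla\widetilde W\rangle-\langle\nabla u,\nabla(H(u)w)\rangle\big)+\langle\nabla u,\nabla(H(u)(w-\psi))\rangle .\end{aligned}$$
The first two terms are at most $C\eta|\psi|_1$. By (4.6) and (4.10), the third is at most $C\|e\nabla\tilde u\|_0\|w\nabla\tilde u\|_0\le C\eta|\psi|_1$. The last two obey the same bound by (4.12), (4.11) and (4.2). ∎

**Remark 5.1** For $d\ge3$, the ball in (b) cannot be replaced by a fixed $H^1$ ball. Let $\mathcal M$ be the unit sphere and let $u$ be constant, so that $u$ is nondegenerate. Reversing the sign at one interior node gives a second discrete harmonic map. On a quasi-uniform mesh, its $H^1$ distance from $u$ is of order $h^{(d-2)/2}$. The same example shows that the energy term in (5.2) is needed.

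## 6 Uniform convergence and an $L^2$ estimate

Theorem 5.1 does not assert that the solution in (a) lies in the ball of (b). To find a solution in that ball when $d\ge3$, we assume that, for fixed $\alpha\in(0,1]$ and $C_g$,
$$h_T\le C_g\,h_{T'}^\alpha\big(h_{T'}+\operatorname{dist}(T,T')\big)^{1-\alpha},\qquad T,T'\in\mathcal T_h. \tag{6.1}$$
The case $\alpha=1$ is quasi-uniformity. The condition also holds for meshes graded towards a set $\Sigma$ according to $h_T\simeq\max\{h\operatorname{dist}(T,\Sigma)^{1-\alpha},h^{1/\alpha}\}$.

**Theorem 6.1** *Let $u\in W^{1,p}(\Omega;\mathcal M)$, $p>d$, be a nondegenerate harmonic map. Let the mesh be shape regular and, if $d\ge3$, let it satisfy (6.1). For small $h$ there is exactly one discrete harmonic map with $\|u-u_h\|_{L^\infty}\le\delta$. It satisfies the estimates of Theorem 5.1(b) and converges uniformly to $u$. If $d=2$, it is also the only discrete harmonic map in an $H^1$ ball about $u$ of mesh independent radius.*

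Under these assumptions, the trace inequality gives
$$\eta\le C\big(|u-\pi_hu|_1+\|\mathfrak h^{-1}(u-\pi_hu)\|_0+\omega^j\big). \tag{6.2}$$
By Morrey's inequality and density, the right side tends to zero with $h$. Morrey's inequality and (4.9) also give $\|\nabla\tilde u\|_{L^p}\le C$. We keep the notation $e=v-\tilde u$.

The planar case is a discrete form of an argument of Sacks and Uhlenbeck [17].

**Lemma 6.1** *Under the assumptions of Theorem 6.1 with $d=2$, there are $\delta_1,\theta>0$ such that every discrete harmonic map with $|e|_1\le\delta_1$ satisfies $\|e\|_{L^\infty}\le C|e|_1^\theta$.*

*Proof.* There is an $r\in(2,p]$, depending on the shape regularity constant, such that
$$\|\nabla e\|_{L^r}\le C\sup_{w\in V_{h,0}}\frac{\langle\nabla e,\nabla w\rangle}{\|\nabla w\|_{L^{r'}}}. \tag{6.3}$$
Estimates of this Meyers type are proved in [1]. We give a short argument for our setting.

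By [12], $\Delta:W_0^{1,r}\to W^{-1,r}$ is an isomorphism on bounded Lipschitz domains for $3/2\le r\le3$. Hence $S=\nabla Q\Delta^{-1}\operatorname{div}$ is a projection onto $\nabla V_{h,0}$, uniformly bounded on $L^r$ in this range. Let $O$ be the orthogonal projection onto the same space, and put $Y=S-S^*$. Then $O(I+Y)=S$, as in [13].

Since $Y$ is skew-adjoint, $I-\tau(I+Y)$ has $L^2$ norm at most $1-c$ for a suitable fixed $\tau>0$. By the Riesz–Thorin theorem, its $L^r$ norm is at most $1-c/2$ for $r$ near $2$. So $O=S(I+Y)^{-1}$ is uniformly bounded on $L^r$ and $L^{r'}$, and (6.3) follows by duality.

Now use $\langle\nabla e,\nabla w\rangle=-\langle\nabla\tilde u,\nabla w\rangle-L(v)[w]$, the bound (4.6), and the embedding $W_0^{1,r'}\subset L^s$ with $1/s=1/2-1/r$. We obtain
$$\|\nabla e\|_{L^r}\le C+C|e|_1\|\nabla e\|_{L^r} .$$
For small $\delta_1$ this gives $\|\nabla e\|_{L^r}\le C$. Interpolation between $L^2$ and $L^r$, followed by Sobolev's inequality, proves the lemma. ∎

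In higher dimensions we test with a superharmonic weight. This combines ideas from the regularity theory in [10] with regularized weights of the type used in [16].

**Lemma 6.2** *Under the assumptions of Theorem 6.1 with $d\ge3$, there is a $\delta_1>0$ with the following property. Suppose that $v\in\mathcal M_h$, that $\|e\|_{L^\infty}\le\delta_1$, and that $R(v)[\pi_h(\Gamma e)]\le0$ for all continuous $\Gamma\ge0$. Then*
$$\|e\|_{L^\infty}^2\le C\big(r^{1-d/p}+r^{1-d}|e|_1\big),\qquad0<r\le1 .$$

*Proof.* Let $x_0$ be a vertex of an element $T_0$. For a constant $K\ge1$ to be chosen, put
$$\sigma_0=Kh_{T_0},\qquad\sigma=(|x-x_0|^2+\sigma_0^2)^{1/2},\qquad\Gamma=\sigma^{2-d}-\frac{d-2}{2(d+2)}\,\sigma_0^{2\alpha}\sigma^{2-d-2\alpha}.$$
From
$$\Delta\sigma^{-s}=s(s+2-d)\sigma^{-s-2}-s(s+2)\sigma_0^2\sigma^{-s-4}$$
we obtain, with constants independent of $K$,
$$\tfrac12\sigma^{2-d}\le\Gamma\le\sigma^{2-d},\qquad|D^i\Gamma|\le C\sigma^{2-d-i}\ \ (i=1,2),\qquad-\Delta\Gamma\ge c\,\sigma_0^{2\alpha}\sigma^{-d-2\alpha}.$$
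Since $e$ vanishes on $\partial\Omega$, integration by parts gives
$$X:=\langle\nabla e,\nabla(\Gamma e)\rangle\ge c\int\big(\sigma^{2-d}|\nabla e|^2+\sigma_0^{2\alpha}\sigma^{-d-2\alpha}|e|^2\big).$$

Condition (6.1) implies $\mathfrak h/\sigma\le CK^{-\alpha}(\sigma_0/\sigma)^\alpha$. For large $K$, the weight $\sigma$ therefore varies by at most a factor of two on each element. The function $w=\pi_h(\Gamma e)$ then satisfies
$$|\nabla(\Gamma e-w)|\le C\frac{\mathfrak h}{\sigma}\big(\sigma^{2-d}|\nabla e|+\sigma^{1-d}\overline e\big).$$
By the Cauchy–Schwarz inequality, $|\langle\nabla e,\nabla(\Gamma e-w)\rangle|\le CK^{-\alpha}X$. Fix $K$ so that $X\le2\langle\nabla e,\nabla w\rangle$. Restricting the lower bound for $X$ to $T_0$ shows that $|e(x_0)|^2\le CX$.

By hypothesis, $\langle\nabla e,\nabla w\rangle\le-\langle\nabla\tilde u,\nabla w\rangle-L(v)[w]$. Hence
$$X\le C\delta_1X+C\int\big(\sigma^{2-d}|\nabla\tilde u||\nabla e|+\sigma^{1-d}|\nabla\tilde u|\,\overline e+\sigma^{2-d}|\nabla\tilde u|^2\,\overline e\big).$$
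Choose $\delta_1\le1$ so that the first term can be absorbed. On $\{|x-x_0|<r\}$, Hölder's inequality and $\|\nabla\tilde u\|_{L^p}\le C$ bound the integral by $Cr^{1-d/p}(X^{1/2}+1)$. On the complement, (4.10) and Poincaré's inequality bound it by $Cr^{1-d}|e|_1$. Young's inequality completes the proof. ∎

*Proof of Theorem 6.1.* For $d=2$, Lemma 6.1 and (4.9) place every discrete harmonic map in a small fixed $H^1$ ball inside the ball of Theorem 5.1(b). This includes the map from Theorem 5.1(a), which converges uniformly by the same lemma.

For $d\ge3$, take $\beta(y)=\phi(|y|^2)$, where $\phi$ is smooth and nondecreasing, $\phi=0$ on $[0,\delta_1^2/4]$, and $\phi(\delta_1^2)=1$. Let $v$ be the critical point from Lemma 5.2. For small $h$,
$$\sum_z\beta(e_z)\le E(\tilde u)-E(v)+C\eta^2<1,$$
so $\|e\|_{L^\infty}\le\delta_1$. For $\Gamma\ge0$, criticality gives
$$R(v)[\pi_h(\Gamma e)]=-2\sum_z\phi'(|e_z|^2)\,\Gamma(z)\,|P(v_z)e_z|^2\le0 .$$
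Since $|e|_1\le C\eta\to0$, Lemma 6.2 shows that $\|e\|_{L^\infty}\to0$. The penalty is therefore inactive for small $h$, and $v$ is a discrete harmonic map. Theorem 5.1(b) gives the remaining assertions. ∎

**Corollary 6.1** *Let $u\in W^{2,r}(\Omega)$ be a nondegenerate harmonic map, where $r\ge2$ and $r>d/2$. For $d\le3$ this allows $u\in H^2(\Omega)$. On every sufficiently fine shape regular mesh, (5.1) holds for some discrete harmonic map with right side $Ch$. If $\mathcal M$ has a defining function and the mesh is as in Theorem 6.1, the locally unique solution of (4.1) satisfies (1.1).*

*Proof.* The map $u$ belongs to $W^{1,p}$ for some $p>d$, so it is Hölder continuous. For large $j$, (6.2) and the standard interpolation estimates give $\eta\le Ch$. ∎

In the setting of [11], nondegeneracy holds by [11, Theorem 3.2]. The corollary therefore contains [11, Theorem 5.3]. Our last result accounts for the quadratic $L^2$ convergence observed in [11, Table 1].

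**Theorem 6.2** *Let $d\le3$, let $\Omega$ be convex, and let $u\in H^2\cap W^{1,\infty}$ be a nondegenerate harmonic map. On shape regular meshes, every discrete harmonic map satisfying (5.1) also satisfies*
$$\|u-u_h\|_0\le C\big(h^2+\|g-\pi_hg\|_{0,\partial\Omega}\big).$$
*The right side is $O(h^2)$ if $g$ is in $H^2$ on each face of $\Omega$.*

*Proof.* In this proof put $\varepsilon=u_h-u$ and $e=u_h-\pi_hu$. Both are $O(h)$ in $H^1$, and hence in $L^4$. By (2.1), $|N(u)e|\le C(\overline e^{\,2}+h\overline e)$. Thus $\|N(u)\varepsilon\|_0\le Ch^2$.

By the Fredholm alternative, there is a $\zeta\in Z$ with $a(\zeta,\xi)=\langle\varepsilon,\xi\rangle$ for all $\xi\in Z$, and $\|\zeta\|_1\le C\|\varepsilon\|_0$. For $\psi\in C_c^\infty(\Omega)$, this equation gives
$$|\langle\nabla\zeta,\nabla(P(u)\psi)\rangle|\le C\|\varepsilon\|_0\|\psi\|_0 .$$
Writing $N=N(u)$ and differentiating $N\zeta=0$, we also find
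$$\langle\nabla\zeta,\nabla(N\psi)\rangle=\Big\langle2\sum_i\partial_iN\,\partial_i\zeta+(\Delta N)\zeta,\psi\Big\rangle .$$
Here $\nabla N$ and $\Delta N$ are bounded, because $\nabla u$ and $\Delta u=\Lambda$ are. Hence $\|\Delta\zeta\|_0\le C\|\varepsilon\|_0$, and convexity gives $\|\zeta\|_2\le C\|\varepsilon\|_0$.

Define $f\in L^2$ by
$$\langle f,\psi\rangle=-\langle\Delta\zeta,\psi\rangle-\langle\Lambda,A(u)(\psi,\zeta)\rangle .$$
Then $P(u)f=P(u)\varepsilon$ and $\|f\|_0\le C\|\varepsilon\|_0$.

Test the discrete equation with $\pi_h(P(u_h)\zeta)=\pi_h\zeta+W$, where $W=\pi_h((P(u_h)-P(u))\zeta)$. Since $\Lambda\cdot\zeta=0$,
$$\langle\nabla\varepsilon,\nabla(\pi_h\zeta+W)\rangle=\langle\Lambda,\pi_h\zeta-\zeta+W\rangle. \tag{6.4}$$
On each element $T$,
$$|\nabla W|\le C\big((|\nabla e|+\overline e)\|\zeta\|_{L^\infty}+\overline e\,|\nabla\pi_h\zeta|\big),$$
$$|W-A(u)(e,\zeta)|\le C\big((\overline e^{\,2}+h\overline e)\|\zeta\|_{L^\infty}+\overline e\operatorname{osc}_T\zeta\big).$$
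The embedding $H^2\subset W^{1,4}$ and Morrey's inequality therefore give
$$|W|_1\le Ch\|\zeta\|_2,\qquad\|W-A(u)(\varepsilon,\zeta)\|_{L^1}\le Ch^2\|\zeta\|_2 .$$
Inserting these bounds and the interpolation estimates for $\zeta$ in (6.4), we get
$$|\langle\nabla\varepsilon,\nabla\zeta\rangle-\langle\Lambda,A(u)(\varepsilon,\zeta)\rangle|\le Ch^2\|\zeta\|_2 .$$
Integration by parts and the trace inequality then yield
$$|\langle f,\varepsilon\rangle|\le C\big(h^2+\|g-\pi_hg\|_{0,\partial\Omega}\big)\|\varepsilon\|_0 .$$
The result follows from $\|\varepsilon\|_0^2=\langle f,\varepsilon\rangle+\langle N(u)\varepsilon,\varepsilon-f\rangle$. ∎
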